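# Learning the Optimal S-index Allocation: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

We revisit the sequential algorithm SIGD of Zhou, Fu and Ryzhov (2024), which allocates a simulation budget when the best alternative is selected by a similarity index. Their main theorem states that every limit point of the algorithm's iterates is stationary for the dual of the true allocation problem. We give a short, self-contained proof based on two estimates for a single iteration. The first follows from Euler's identity and keeps the iterates away from the singularities of the dual objective. The second bounds the optimality gap by the improvement made in that iteration. No rate of convergence of the sample means is needed. As a result, the theorem also holds without the algorithm's noise thresholds and without its randomization.

*Key words:* ranking and selection, optimal budget allocation, coordinate ascent, line search

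## 1. Introduction

In ranking and selection, a limited number of noisy experiments must be divided among finitely many alternatives in order to find the best one. Glynn and Juneja (2004) characterized the proportions that make the probability of a wrong selection decay fastest. These proportions solve a convex program whose coefficients depend on the unknown means, so they must be learned while sampling.

Solving an estimated program after every experiment is expensive. Cheaper strategies include single gradient steps (Ménard 2019), single Frank–Wolfe steps (Wang et al. 2021), and rules guided by dual variables (Qin and You 2023). Zhou et al. (2024), henceforth ZFR, study selection by the S-index of Sun et al. (2019), which smooths the sample means over a similarity graph. Their algorithm, SIGD, takes one two-coordinate step on an estimated dual problem per experiment. They prove that it is consistent (their Theorem 5) and that it solves the true dual problem in the limit (their Theorem 6, the main result).¹

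Two features make this difficult: the dual gradient is unbounded near parts of the boundary, and the objective changes at every step. ZFR treat the first by a proof by contradiction with three cases. For the second, they compare the algorithm's thresholds with the law of the iterated logarithm, and deduce that the true objective is eventually monotone along the iterates. Their argument, which is the only one we know, uses seven lemmas and several results of Lin et al. (2009).

This paper simplifies the analysis in three ways:

- The case analysis at the boundary is replaced by one inequality, (9) below.
- Eventual monotonicity is dispensed with. The law of the iterated logarithm, the Lipschitz estimates in the sample means, and the results of Lin et al. are therefore not needed.
- The argument is deterministic once the sample means converge. It allows any admissible pivot coordinates and any thresholds that tend to zero.

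Several ingredients are borrowed. ZFR already use the line search conditions to bound a partial derivative after a step; what we add there is the weighting that lets Euler's identity cover all cases at once. Homogeneity is also used to handle unbounded gradients by Zhao and Freund (2020). Bounding the optimality gap by linearization is standard for Frank–Wolfe methods and their pairwise variants (Lacoste-Julien and Jaggi 2015). The lower bound on a backtracking step is textbook material (Nocedal and Wright 2006), and a version appears in ZFR. Nonmonotone analysis of steps taken on a changing objective goes back to nonstationary optimization (Ermoliev and Gaivoronski 1982).

Section 2 describes the model, Section 3 states the algorithm and the results, and Section 4 concludes. The convergence proof is in Appendix A, and two supplementary statements are proved in Appendix B.

¹ Numbers of results and equations in ZFR refer to their submitted manuscript.

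## 2. The Allocation Problem: Definition and Properties

There are $k\ge2$ alternatives. Experiments are independent, and those on alternative $j$ have distribution $\mathcal N(\mu_j,\sigma_j^2)$ with $\sigma_j>0$. Symmetric similarities $S_{i,j}\ge0$ define the positive semidefinite Laplacian $(Lz)_i=\sum_jS_{i,j}(z_i-z_j)$. For $\lambda\ge0$, let $Q=(I+\lambda L)^{-1}$, and note that $Q\mathbf 1=\mathbf 1$. The *S-indices* of a vector $y$ are the entries of $Qy$.

When $Qy$ has a unique largest entry, we call its index $i^*=i^*(y)$ the *leader* and set
$$
a_{i,j}(y)=\frac{\sigma_j^2\,(Q_{i^*,j}-Q_{i,j})^2}{\big((Qy)_{i^*}-(Qy)_i\big)^2},\qquad i\ne i^*,\quad j=1,\dots,k. \tag{1}
$$
The positions of the zeros of this matrix depend only on the leader. No column vanishes: otherwise $Qe_j=t\mathbf 1=Q(t\mathbf 1)$ for some $t$, and so $e_j=t\mathbf 1$, which is impossible.

The optimal allocation is the solution of
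$$
\min_{x>0,\ \mathbf 1^Tx=1}\ \ \max_{i\ne i^*(\mu)}\ \sum_{j=1}^k\frac{a_{i,j}(\mu)}{x_j}. \tag{2}
$$
Let $\Gamma$ be the simplex of probability vectors $(\gamma_i)_{i\neq i^*}$, and write
$$
u_j(\gamma;y)=\sum_{i\ne i^*}\gamma_i\,a_{i,j}(y),\qquad f(\gamma;y)=\sum_{j=1}^k\sqrt{u_j(\gamma;y)}.
$$
The function $f$ is concave in $\gamma$; ZFR work with $g=-f$. The *true dual problem* is
$$
\max_{\gamma\in\Gamma}\ f(\gamma;\mu). \tag{3}
$$

We call $\gamma$ *regular* if every $u_j(\gamma;y)$ is positive. The uniform vector, for instance, is regular. At a regular point, the gradient $G=\nabla f(\gamma;y)$ exists and satisfies
$$
G_i=\sum_{j=1}^k\frac{a_{i,j}(y)}{2\sqrt{u_j(\gamma;y)}}\ \ge0,\qquad\sum_{i\ne i^*}\gamma_iG_i=\frac12f(\gamma;y). \tag{4}
$$
The second relation is Euler's identity. A point $\gamma$ is *stationary* if it is regular and $G^T(\gamma'-\gamma)\le0$ for all $\gamma'\in\Gamma$.

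Under any sampling rule, the vector $y^n$ of sample means converges almost surely to a limit $\bar y$. Indeed, $y_j^n$ is eventually constant if $j$ is sampled finitely often, and tends to $\mu_j$ otherwise. Define the event
$$
E=\{Q\bar y\text{ has a unique largest entry}\}.
$$
The analysis of ZFR takes place on $E$, although they do not name it. It starts from the limiting leader and the limits of the coefficients (1), and these coefficients stay bounded only on $E$. We prove the theorems on $E$ for every graph.

We also verify that $E$ has probability one in their setting, where $\mu_1>\dots>\mu_k$ and the graph is *aligned*, meaning that $S_{i,j}\le S_{i,m}$ whenever $j<m<i$ or $j>m>i$.

**Proposition 1.** *Almost surely, $Qy^n$ has distinct entries for every $n$. If $Q\mu$ has distinct entries, then $P(E)=1$. When $\mu_1>\dots>\mu_k$, this condition holds for an aligned graph with any $\lambda\geq 0$, and for an arbitrary graph with all but finitely many $\lambda$.*

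## 3. Convergence of the Sequential Algorithm (SIGD)

### 3.1. Statement of the Algorithm

Each iteration of SIGD transfers dual mass from one coordinate $p$ to another coordinate $q$, one of which is a pivot carrying mass at least $\eta$. Algorithm 1 restates Algorithms 2 and 3 of ZFR in terms of $f$. The number of samples of alternative $j$ available at iteration $n$ is denoted by $N_j^n$.

---

**Algorithm 1: SIGD.**

**Input:** $0<\eta<\frac1{k-1}$; $\alpha,\tau\in(0,1)$; $\alpha'>0$; thresholds $\theta_n,\theta_n'\ge0$ tending to zero; a point $\gamma^0\in\Gamma$; at least one initial sample of each alternative.

For $n=1,2,\dots$:

**Step 0.** Compute the leader and the coefficients (1) at $y^n$. If $\gamma^{n-1}$ is not regular, replace it by a regular point. Write $\gamma=\gamma^{n-1}$ and $G=\nabla f(\gamma;y^n)$.

**Step 1.** Choose any pivot $h$ with $\gamma_h\ge\eta$.

**Step 2.** Among pairs $(p,q)$ with $h\in\{p,q\}$, choose one that maximizes $\gamma_p(G_q-G_p)$. Set $V=G_q-G_p$ and $W=\gamma_pV$. The pair $(h,h)$ is allowed, so $W\ge0$.

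**Step 3.** If $V\le\theta_n$ or $W\le\theta_n'$, set $\gamma^n=\gamma$. Otherwise let $d=e_q-e_p$ and $\varphi(t)=f(\gamma+td;y^n)$, and *move* to $\gamma^n=\gamma+sd$. Here $s$ is the first of $\gamma_p,\tau\gamma_p,\tau^2\gamma_p,\dots$ for which $\gamma+sd$ is regular and
$$
\varphi(s)-\varphi(0)\ge\alpha sV, \tag{5}
$$
$$
\varphi'(s)\ge-\alpha'V. \tag{6}
$$

**Step 4.** Set $x_j^n=\sqrt{u_j(\gamma^n;y^n)}\,/f(\gamma^n;y^n)$. Sample an alternative that maximizes $x_j^n/N_j^n$, and update the counts and sample means.

---

The line search terminates. Points near $\gamma$ are regular, and $\varphi'$ is continuous near $0$ with $\varphi'(0)=V>\alpha V>0$, so every sufficiently small step is accepted. The way in which coordinates are relabeled when the leader changes plays no role below.

The algorithm of ZFR is the special case in which $h$ is drawn uniformly from the admissible pivots and, for some $\kappa_0>0$,
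$$
\theta_n=\min\Big\{\kappa_0,\Big(\frac{\log n}{n}\Big)^{1/4}\Big\},\qquad\theta_n'=\min\Big\{\kappa_0,\Big(\frac{\log n}{n}\Big)^{1/2}\Big\}.
$$
On three points we follow their proof rather than their pseudocode. Their inequalities (18)–(19) describe the iterations at which the move is *skipped*. Their tests (20) and (22) are applied at the trial point $\gamma+sd$. Finally, $\alpha<1$.

### 3.2. Main Results

The first result is consistency, and contains Theorem 5 of ZFR.

**Theorem 1.** *Almost surely on $E$, Algorithm 1 satisfies $\liminf_{n\to\infty}x_j^n>0$ for every $j$, and $y^n\to\mu$.*

The second is their main result, Theorem 6.

**Theorem 2.** *Almost surely on $E$, every limit point of $\{\gamma^n\}$ is an optimal solution and a stationary point of the true dual problem (3).*

By Proposition 1, both conclusions hold with probability one whenever the true S-indices are distinct, and in particular for distinct means and an aligned graph. They imply that both the target proportions and the realized proportions are asymptotically optimal.

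**Corollary 1.** *Almost surely on $E$, problem (2) has a unique solution $x^*$, and both $x^n$ and $N^n/\sum_jN_j^n$ converge to $x^*$.*

The reason no statistical rate is needed is as follows. While the optimality gap exceeds a fixed level, each sufficiently late iteration reduces it by a fixed amount. A new observation can increase the gap only by an amount that tends to zero. The gap must therefore vanish, even if these increases are not summable.

## 4. Conclusion

The convergence of SIGD follows from two properties of a single iteration: it cannot move arbitrarily close to a singularity of the dual objective, and it makes little progress only when it is nearly optimal. The thresholds and the random choice of pivot may affect performance at finite budgets, but the asymptotic guarantee needs neither. One may take $\theta_n=\theta_n'=0$ and always pivot on the largest coordinate.

## Appendix A: Convergence Analysis of Algorithm 1

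Throughout this appendix, we fix a sample path in $E$ on which every $y^n$ has a leader and the strong law of large numbers holds for each alternative. Constants may depend on the path, but not on $n$.

### A.1. Properties of the Estimated Objectives

Since $y^n\to\bar y$, there is an $n_0$ such that $i^*(y^n)=i^*(\bar y)$ for all $n\ge n_0$. By (1), the matrices $a(y^n)$, $n\geq n_0$, have the same zeros as $a(\bar y)$ and converge to it. Their nonzero entries therefore lie in a fixed interval $[a_-,a_+]\subset(0,\infty)$.

In particular, the set of regular points is the same for all $n\geq n_0$. Every iteration ends at a regular point, so Step 0 makes no replacement when $n>n_0$.

Write $f_n=f(\cdot\,;y^n)$ and $F=k\sqrt{a_+}$. For $n\ge n_0$, we have
$$
0\le f_n\le F\ \text{ on }\Gamma,\qquad f_n\to f(\cdot\,;\bar y)\ \text{ uniformly on }\Gamma, \tag{7}
$$
where the convergence follows from $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$. Finally, let $m_j(\gamma)$ be the sum of the $\gamma_i$ over those $i$ with $a_{i,j}(\bar y)>0$. Then
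$$
a_-\,m_j(\gamma)\le u_j(\gamma;y^n)\le a_+\,m_j(\gamma),\qquad n\geq n_0. \tag{8}
$$

### A.2. Properties of a Single Iteration

**Lemma 1.** *There is a constant $c>0$ such that $u_j(\gamma^n;y^{n'})\ge c$ for all $j$ and all $n,n'\ge n_0$.*

*Proof.* Consider a move from $\gamma$ to $\gamma'=\gamma+s(e_q-e_p)$ at an iteration $n>n_0$. Let $G$ and $G'$ be the gradients of $f_n$ at these two points.

The pair $(p,q)$ contains the pivot, so $\gamma_p'+\gamma_q'=\gamma_p+\gamma_q\ge\eta$. Condition (6) says that $G_p'\le G_q'+\alpha'V$. Moreover, $\gamma_qV\le\gamma_qG_q\le F/2$ by (4), and $sV\le F/\alpha$ by (5). Applying (4) at $\gamma'$ as well, we obtain
$$
\eta\,G_p'\ \le\ \gamma_p'G_p'+\gamma_q'G_q'+\alpha'(\gamma_q+s)V\ \le\ \frac F2+\alpha'\Big(\frac F2+\frac F\alpha\Big)=:K. \tag{9}
$$

The move can decrease $m_j$ only if $a_{p,j}(\bar y)>0$. In that case, (4), (8) and (9) give
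$$
\frac{a_-}{2\sqrt{a_+\,m_j(\gamma')}}\le G_p'\le\frac K\eta,\qquad\text{so}\qquad m_j(\gamma')\ge c_0:=\frac{\eta^2a_-^2}{4K^2a_+}.
$$
By induction, $m_j(\gamma^n)\ge\min\{m_j(\gamma^{n_0}),c_0\}$ for all $n\ge n_0$. This bound is positive because $\gamma^{n_0}$ is regular, and the claim follows from (8). □

For $n>n_0$, define the optimality gap and the improvement at iteration $n$ by
$$
r_n=\max_\Gamma f_n-f_n(\gamma^{n-1}),\qquad\Delta_n=f_n(\gamma^n)-f_n(\gamma^{n-1}).
$$
Both lie in $[0,F]$, by (5) and (7).

**Lemma 2.** *There is a constant $C$ such that $r_n\le C\big(\sqrt{\Delta_n}+\theta_n+\theta_n'\big)$ for all $n>n_0$.*

*Proof.* We use the notation of iteration $n$. By Step 2, every $i$ satisfies $G_i-G_h\le W/\eta$ and $\gamma_i(G_h-G_i)\le W$. If $\gamma^\circ$ maximizes $f_n$, concavity gives
$$
r_n\le G^T(\gamma^\circ-\gamma)=\sum_i\gamma_i^\circ(G_i-G_h)+\sum_i\gamma_i(G_h-G_i)\le\Big(\frac1\eta+k\Big)W.
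$$
It remains to bound $W$. If there is no move, then $W\le\theta_n+\theta_n'$.

Suppose that there is a move. For $0\le t\le\gamma_p/2$, we have $\gamma+td\ge\gamma/2$ componentwise. Hence $u_j(\gamma+td;y^n)\ge c/2$ by Lemma 1, and
$$
|\varphi''(t)|=\sum_{j=1}^k\frac{\big(a_{q,j}(y^n)-a_{p,j}(y^n)\big)^2}{4\,u_j(\gamma+td;y^n)^{3/2}}\le\Lambda:=\frac{k\,a_+^2}{4(c/2)^{3/2}}.
$$
Thus $\varphi'\ge\alpha V$ on $[0,t_0]$, where $t_0=\min\{\gamma_p/2,\ (1-\alpha)V/\Lambda\}$. Every trial step in $(0,t_0]$ is therefore accepted. Since the search starts at $\gamma_p>t_0$, it returns $s\ge\tau t_0$. By (5) and $V\ge W$,
$$
\Delta_n\ge\alpha\tau t_0V\ge\alpha\tau\min\Big\{\frac W2,\ \frac{(1-\alpha)W^2}{\Lambda}\Big\}.
$$
As $\Delta_n\le\sqrt{F\Delta_n}$, it follows that $W$ is at most a constant multiple of $\sqrt{\Delta_n}$. □

### A.3. Proof of Theorem 1

By Lemma 1 and (7), $x_j^n\ge b:=\sqrt c/F$ for all $j$ and all $n\ge n_0$. Some alternative $l$ is sampled infinitely often. Whenever it is sampled at an iteration $n\ge n_0$, Step 4 gives
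$$
\frac1{N_l^n}\ge\frac{x_l^n}{N_l^n}\ge\frac{x_j^n}{N_j^n}\ge\frac b{N_j^n}\qquad\text{for every }j.
$$
Hence $N_j^n\to\infty$ for every $j$, and $\bar y=\mu$. □

### A.4. Proof of Theorem 2

Let $\delta_n=2\max_\Gamma|f_{n+1}-f_n|$, which tends to zero by (7). Then
$$
r_{n+1}\le\max_\Gamma f_n-f_n(\gamma^n)+\delta_n=r_n-\Delta_n+\delta_n. \tag{10}
$$
Let $\bar r=\limsup_n r_n\le F$, and take a subsequence of indices $n$ along which $r_{n+1}\to\bar r$. Along this subsequence, (10) gives $\limsup\Delta_n\le\bar r-\bar r=0$. Lemma 2 then gives $r_n\to0$ along it, and (10) in turn gives $r_{n+1}\to0$. Therefore $\bar r=0$.

By (7) and Theorem 1, it follows that $f(\gamma^n;\mu)\to\max_\Gamma f(\cdot\,;\mu)$. Every limit point $\bar\gamma$ of $\{\gamma^n\}$ thus solves (3). Passing to the limit in Lemma 1 gives $u_j(\bar\gamma;\mu)\ge c$ for all $j$. So $\bar\gamma$ is a regular maximizer over the convex set $\Gamma$, and is therefore stationary. □

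## Appendix B: Other Proofs

### B.1. Proof of Proposition 1

Generate an infinite sequence of outputs for each alternative in advance. For $\nu\in\{1,2,\dots,\infty\}^k$, let $Y_j^\nu$ be the average of the first $\nu_j$ outputs of alternative $j$, with $Y_j^\nu=\mu_j$ if $\nu_j=\infty$. Almost surely, $\bar y$ and all the $y^n$ belong to this countable family.

For fixed $\nu$ and $i\ne l$, the difference $(QY^\nu)_i-(QY^\nu)_l$ is normal, possibly degenerate. If every $\nu_j$ is finite, its variance is positive, because the rows of $Q$ are distinct. If $Q\mu$ has distinct entries, its mean is nonzero. In either case it vanishes with probability zero. A countable union proves the first two claims.

Now let $\mu_1>\dots>\mu_k$ and $z(\lambda)=(I+\lambda L)^{-1}\mu$. For $i\neq l$, the difference $z_i-z_l$ is a rational function of $\lambda$ that is nonzero at $\lambda=0$. It therefore has finitely many zeros, which proves the claim for arbitrary graphs.

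For an aligned graph, we show that $z_1>\dots>z_k$ for every $\lambda\geq0$. This is a strict form of the order preservation shown by Sun et al. (2019) and ZFR. If it fails, take the smallest $\lambda$ at which it does. By continuity, $z_1\ge\dots\ge z_k$ there, with $z_i=z_{i+1}$ for some $i$. Subtracting rows $i$ and $i+1$ of $\mu=z+\lambda Lz$ gives
$$
0<\mu_i-\mu_{i+1}=\lambda\sum_{j\ne i,i+1}(S_{j,i}-S_{j,i+1})(z_i-z_j).
$$
For $j<i$, the first factor in the summand is nonnegative and the second is nonpositive. For $j>i+1$, the signs are reversed. The sum is thus nonpositive, a contradiction. □

### B.2. Proof of Corollary 1

Let $\bar\gamma$ be a limit point of $\{\gamma^n\}$. Put $\bar u_j=u_j(\bar\gamma;\mu)$, $v=f(\bar\gamma;\mu)$, $G=\nabla f(\bar\gamma;\mu)$ and $\bar x_j=\sqrt{\bar u_j}/v$. Stationarity, tested at the vertices of $\Gamma$, gives $G_i\le G^T\bar\gamma=v/2$. Hence
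$$
\sum_j\frac{a_{i,j}(\mu)}{\bar x_j}=2vG_i\le v^2\qquad\text{for all }i\neq i^*.
$$
For any $x$ feasible in (2), averaging with weights $\bar\gamma$ and applying the Cauchy–Schwarz inequality gives
$$
\max_i\sum_j\frac{a_{i,j}(\mu)}{x_j}\ge\sum_j\frac{\bar u_j}{x_j}\ge v^2,
$$
and the last inequality is strict unless $x=\bar x$. So $\bar x$ is the unique solution $x^*$ of (2), whichever limit point was chosen. Since $\Gamma$ is compact and $y^n\to\mu$, we conclude that $x^n\to x^*$.

The realized proportions are handled by a standard tracking argument (cf. Garivier and Kaufmann 2016). Let $M^n=\sum_jN_j^n$. The largest ratio $x_j^n/N_j^n$ is at least $1/M^n$. Thus, if $\ell=\ell(n)$ is the last iteration before $n$ at which $j$ was sampled,
$$
N_j^n=N_j^\ell+1\le x_j^\ell M^\ell+1\le x_j^\ell M^n+1.
$$
By Section A.3, $\ell(n)\to\infty$, so $\limsup_nN_j^n/M^n\le x_j^*$ for every $j$. Both $N^n/M^n$ and $x^*$ sum to one, and therefore $N^n/M^n\to x^*$. □
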